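\documentclass[11pt,reqno]{amsart}
\usepackage[a4paper,total={6in,9.1in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{defi}[prop]{Definition}
\newtheorem{rmk}[prop]{Remark}
\numberwithin{equation}{section}

\newcommand{\p}{\partial}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\Ob}{\overline{\Omega}}
\newcommand{\eps}{\varepsilon}

\title[Simultaneous recovery in mean field games from one point]
{Recovering a kinetic Hamiltonian and a non-analytic running cost in mean field games from the value function at one point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the simultaneous recovery of the running cost $F$, the Hamiltonian $\frac12\kappa(x)|p|^2$ with positive $\kappa\in C^{1+\alpha}$, and the volatility $\beta>0$ of a mean field game in a smooth bounded domain with reflection. The only observation is the value function at one point, which may lie on the boundary, during an arbitrarily short interval before the terminal time. Suppose that $F$ is local, continuous and bounded, and vanishes at a H\"older rate at zero density. We prove uniqueness by varying the terminal cost alone. The initial population is one unknown bounded probability density, and any of the possibly many equilibria may be the observed one. If the total mass can also be lowered, then $F$ may be unbounded, and the equilibria with density at most $Z$ determine $F$ up to density $Z$. If the initial population can be varied freely, we also recover a continuous non-local kernel. For positive $\kappa$ and smooth domains, these results strengthen two theorems of Liu and Zhang, which observe the whole lateral boundary and the initial time and require a local cost to be analytic. Our proof for local costs uses no linearisation. Instead, steep terminal costs compress the population into a Gaussian, which is then probed by an agent who leaves the observation point shortly before the game ends.
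\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Mathematical setup}

Let $\Omega\subset\R^n$, $n\ge1$, be a bounded connected open set with smooth boundary and outer unit normal $\nu$. Put $Q=\Omega\times(0,T)$ and $\Sigma=\p\Omega\times(0,T)$. This paper is about the mean field game (MFG) system
\begin{equation}\label{main}
\begin{cases}
-\p_tu-\beta\Delta u+\frac12\kappa(x)|\nabla u|^2=F(x,m)&\text{in }Q,\\
\p_tm-\beta\Delta m-\operatorname{div}(\kappa m\nabla u)=0&\text{in }Q,\\
\p_\nu u=\p_\nu m=0&\text{on }\Sigma,\\
u(\cdot,T)=\psi,\quad m(\cdot,0)=m_0&\text{in }\Omega.
\end{cases}
\end{equation}
Here $u$ is the value function, $m$ the population density, $\beta>0$ the volatility, $\frac12\kappa|p|^2$ the Hamiltonian and $F$ the running cost. The mass $a=\int_\Omega m\,dx$ is conserved, and $m$ is a probability density when $a=1$.

Fix a point $x_0\in\Ob$ and an interval $I=(T_0,T)$ with $0<T_0<T$. Our inverse problem is
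\begin{equation}\label{ip}
\big\{(m_0,\psi)\mapsto u(x_0,\cdot)|_I\big\}\ \longrightarrow\ (\beta,\kappa,F).
\end{equation}
The density is never observed. We are mainly interested in the case where $m_0$ is fixed and unknown, so that $\psi$ is the only input under the observer's control.

\subsection{Background and motivation}

MFGs were introduced by Lasry--Lions \cite{LL07} and Huang--Malham\'e--Caines \cite{HMC}. In \eqref{main}, an agent steers a reflected diffusion with velocity $v$, pays $|v|^2/(2\kappa)+F$ per unit time, and pays $\psi$ at the end. An observer can plausibly announce a terminal reward. It is much less plausible that the observer can arrange the population in an arbitrary initial distribution.

Our starting point is the work of Liu and Zhang \cite{LZ}. They showed that, for known $\beta$, the map
\[
(m_0,\psi)\mapsto\big(u|_\Sigma,\,u(\cdot,0)\big)
\]
determines $\kappa$ and $F$ in two cases. In their Theorem 2.1, $F(x,m)$ is local, is entire in $m$, and vanishes at $m=0$. In their Theorem 2.2, $F$ is an integral operator whose kernel is smooth and has mean zero in the second variable. Both proofs linearise at the empty population, so the constraint $a=1$ is relaxed to $a\le1$.

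Table~\ref{tab} lists the closest results known to us. The constraint $a=1$ is treated in \cite{LZ2,LZ3}, partial boundary data in \cite{DLZ}, unknown stationary states in \cite{LLZ,LLo}, and several populations in \cite{RSW}; see also the book \cite{Book}. The general uniqueness theorems for local costs in this line of work rest on analyticity in $m$ and on linearisation about a stable solution. Klibanov \cite{Kl} recovers a coefficient from a single event by Carleman estimates, using interior and lateral data for both $u$ and $m$. A numerical method for non-local costs is given in \cite{CFLNO}.

Measurements at a single point have been used for nonlinear wave and elliptic equations by Tzou \cite{Tz} and Salo--Tzou \cite{ST}, and later in \cite{KLWZ,FLLZ}. General elliptic nonlinearities are treated in \cite{JNS}. We know of no earlier result that recovers both $\kappa$ and a non-analytic $F(x,m)$ from one point with a fixed unknown population.

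\begin{table}[htp]
\caption{Uniqueness results for local running costs}\label{tab}
\small
\begin{tabular}{|p{1.9cm}|p{2.5cm}|p{2.5cm}|p{2.8cm}|p{3.2cm}|}
\hline
Work&Unknowns&Class of $F$&Varied inputs&Observation\\ \hline
\cite{LMZ}&$F$, terminal cost&analytic&$m_0$ of small mass&$u(\cdot,0)$\\ \hline
\cite{LZ2}&$F$&analytic, monotone&$m_0$ of mass one&$u,m$ on the boundary of a subcylinder\\ \hline
\cite{LZ}&$\kappa$, $F$&analytic&$\psi$, and $m_0$ of small mass&$u|_\Sigma$ and $u(\cdot,0)$\\ \hline
\cite{DLZ}&$F$, an obstacle&analytic&$m_0$&data of $u,m$ on part of $\Sigma$\\ \hline
\cite{LLo}&$\kappa$, $F$, a stationary state&analytic&lateral values&Cauchy data of $u,m$ on $\Sigma$\\ \hline
Theorem \ref{T1}&$\beta$, $\kappa>0$, $F$&continuous, bounded, $O(m^\alpha)$ at $0$&$\psi$ only; the mass is one&$u(x_0,\cdot)|_I$\\ \hline
Theorem \ref{T2}&$\beta$, $\kappa>0$, $F$ for $m\le Z$&continuous, $O(m^\alpha)$ at $0$&$\psi$ and the total mass&$u(x_0,\cdot)|_I$, for equilibria with $m\le Z$\\ \hline
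\end{tabular}
\end{table}

\subsection{Discussion on technical developments}

Linearisation is not available for our local costs, since $F$ is not differentiable and equilibria need not be unique or stable. Moreover, $F$ is evaluated at a density that is neither prescribed nor observed. We handle both difficulties with terminal costs that equal $|x-y|^2/(2\eps)$ near an interior point $y$, where $\eps\to0$. The argument has three parts.

First, the cost of reaching $y$ diverges like $n\beta\kappa(y)^{-1}\log(1/\eps)$, whatever the bounded running cost is. This identifies $\beta/\kappa$, and a scaling argument identifies $\beta$.

Second, shortly before time $T$ the density of every equilibrium is close to an explicit Gaussian centred at $y$. The population forgets its initial state, and two different games produce almost the same density. We prove this in a form that remains meaningful in the Gaussian tail.

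Third, an agent who leaves $x_0$ very late travels through an almost empty domain and meets the population only near $y$. Time translates of a solution of the Hamilton--Jacobi equation allow us to prescribe this agent's speed on arrival, with no assumption on geodesics or on the convexity of $\Omega$. The running cost paid by the agent then reveals a Mellin transform of $F(y,\cdot)$, at a parameter set by the speed.

The logarithmic transformation and the link between optimal control and conditioned diffusions are classical \cite{Fl,DP}. So are Girsanov's theorem and Bernstein's gradient method, which we also use. In the non-local case we follow \cite{LZ} in using small masses and Neumann eigenfunctions. We combine them with the positivity of a point-source solution, in the spirit of \cite{ST}.

Section~\ref{s2} states the results. Section~\ref{s3} treats the forward problem with steep terminal costs, and Section~\ref{s4} analyses the late agent. Section~\ref{s5} contains the proofs of the theorems and a comparison with \cite{LZ}.

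\section{Preliminaries and statement of main results}\label{s2}

An \emph{input} is a pair $(m_0,\psi)$, where $0\le m_0\in L^\infty(\Omega)$ has mass $a\in(0,1]$, and $\psi\in C^\infty(\Ob)$ satisfies $\p_\nu\psi=0$. Let $\mathcal W=\bigcap_{p<\infty}W^{2,1}_p(Q)$. Functions in $\mathcal W$ and their spatial gradients are continuous on $\overline Q$. An \emph{equilibrium} is a solution of \eqref{main} in which $u\in\mathcal W$ and $m\in L^2(0,T;H^1(\Omega))\cap C([0,T];L^2(\Omega))$, the second equation being understood weakly.

\subsection{Admissible classes and standard facts}

Throughout, $\alpha\in(0,1)$ is arbitrary, and every game satisfies
\begin{equation}\label{stand}
\beta>0,\qquad \kappa\in C^{1+\alpha}(\Ob),\qquad \min_{\Ob}\kappa>0.
\end{equation}

\begin{defi}
The class $\mathcal A$ consists of the real functions $F\in C(\Ob\times[0,\infty))$ such that, for some $C$, we have $|F(x,z)|\le Cz^\alpha$ whenever $z\le1$. They enter \eqref{main} as $F(x,m(x,t))$. The class $\mathcal A_b$ consists of the bounded members of $\mathcal A$.
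\end{defi}

\begin{defi}
The class $\mathcal B$ consists of the costs $F(x,m)=\int_\Omega K(x,x')m(x',t)\,dx'$ with real $K\in C(\Ob\times\Ob)$.
\end{defi}

For each $y\in\Omega$, fix $q_y\in C^\infty(\Ob)$ that equals $\frac12|x-y|^2$ near $y$, is positive away from $y$, and is constant near $\p\Omega$. Our probing terminal costs are
\[
\psi_{y,\eps}=q_y/\eps,\qquad 0<\eps<1.
\]
They do not depend on the unknowns. We use the following standard facts.

\smallskip\noindent(P1) The Neumann heat semigroup $P_r=e^{r\beta\Delta}$ has a symmetric kernel. For $0<r\le T$ it satisfies (see \cite{Wa,GM})
\[
p_r(x,x')\ge cr^{-n/2}e^{-C|x-x'|^2/r},\qquad
p_r(x,x')+\sqrt r\,|\nabla_xp_r(x,x')|\le Cr^{-n/2}e^{-c|x-x'|^2/r}.
\]

\noindent(P2) For $f\in L^\infty(Q)$, the problem
\begin{equation}\label{HJ}
-\p_tu-\beta\Delta u+\tfrac12\kappa|\nabla u|^2=f,\qquad \p_\nu u=0,\qquad u(\cdot,T)=\psi
\end{equation}
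has a unique solution in $\mathcal W$. For fixed $\psi$, its $W^{2,1}_p$ norms are bounded in terms of $\|f\|_\infty$, and the comparison principle holds \cite{Am,LSU}. We write $U$ for the solution with $f=0$. Comparison gives
\begin{equation}\label{uU}
\|u(\cdot,t)-U(\cdot,t)\|_\infty\le\int_t^T\|f(\cdot,t')\|_\infty\,dt'.
\end{equation}

\noindent(P3) For $u$ as in (P2), the second equation of \eqref{main} has a unique weak solution $m$. It is non-negative and bounded, and it depends continuously in $C([0,T];L^2)$ on $\nabla u\in L^\infty$. The function $m(\cdot,t)/a$ is the density of the normally reflected Markov diffusion
\begin{equation}\label{sde}
dX=-\kappa\nabla u(X,t)\,dt+\sqrt{2\beta}\,d\mathsf B-\nu(X)\,dl
\end{equation}
with initial density $m_0/a$. Here $\mathsf B$ is a Brownian motion and $l$ is the boundary local time. It\^o's formula holds for functions in $\mathcal W$. See \cite{LSU,LS,Kr}.

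\smallskip\noindent(P4) Let $A$ be a continuous increasing adapted process with $A_0=0$ and $\E[A_\infty-A_\zeta\,|\,\mathcal F_\zeta]\le\eta$ for all stopping times $\zeta$. Then $\E A_\infty^N\le N!\,\eta^N$ for all $N\in\mathbb N$. This is the energy inequality, or Khas'minskii's lemma \cite{Ka}.

\subsection{Main unique identifiability results}

Since equilibria need not be unique, the data are sets. For $0<Z\le\infty$, let
\[
\NN^Z(m_0,\psi)=\big\{u(x_0,\cdot)|_I:\ (u,m)\text{ is an equilibrium with }m\le Z\big\},
\]
and write $\NN=\NN^\infty$. In the three theorems, $(\beta_j,\kappa_j,F_j)$, $j=1,2$, are two games satisfying \eqref{stand}, with data $\NN_j^Z$.

\begin{thm}\label{T1}
Let $F_1,F_2\in\mathcal A_b$, and let $\bar m_1,\bar m_2$ be bounded probability densities on $\Omega$, not necessarily equal. Suppose that
\[
\NN_1(\bar m_1,\psi_{y,\eps})\cap\NN_2(\bar m_2,\psi_{y,\eps})\neq\emptyset
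\qquad\text{for all }y\in\Omega,\ \eps\in(0,1).
\]
Then $\beta_1=\beta_2$, $\kappa_1=\kappa_2$ in $\Ob$, and $F_1=F_2$ in $\Ob\times[0,\infty)$.
\end{thm}

If masses $a\le1$ are allowed, as they are in \cite{LZ}, no growth condition on $F$ is needed.

\begin{thm}\label{T2}
Let $F_1,F_2\in\mathcal A$ and $0<Z<\infty$, and let $\bar m_1,\bar m_2$ be bounded probability densities on $\Omega$. Suppose that, for all $a\in(0,1]$, $y\in\Omega$ and $\eps\in(0,1)$, the sets
\[
\NN_1^Z(a\bar m_1,\psi_{y,\eps})\quad\text{and}\quad\NN_2^Z(a\bar m_2,\psi_{y,\eps})
\]
intersect whenever both are non-empty. Then $\beta_1=\beta_2$, $\kappa_1=\kappa_2$ in $\Ob$, and $F_1=F_2$ in $\Ob\times[0,Z]$.
\end{thm}

\begin{thm}\label{T3}
Let $F_1,F_2\in\mathcal B$ have kernels $K_1,K_2$. Suppose that $\NN_1(m_0,\psi)\cap\NN_2(m_0,\psi)\ne\emptyset$ for all inputs, of any mass $a\in(0,1]$, with $m_0\in C^\infty(\Ob)$ and $\p_\nu m_0=0$. Then $\beta_1=\beta_2$, $\kappa_1=\kappa_2$ and $K_1=K_2$.
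\end{thm}

Proposition~\ref{exist} shows that all the data sets used in the proofs are non-empty. In particular, equality of the data sets implies each hypothesis.

\section{The forward problem with a steep terminal cost}\label{s3}

In this section and the next, $y\in\Omega$ is fixed and is taken as the origin, and $\psi=\psi_{y,\eps}$. Put
\[
\kappa_0=\kappa(y),\qquad \sigma=\frac{\eps}{\kappa_0},\qquad L=\log\frac1\sigma,\qquad
\Lambda=\frac{n\beta}{\kappa_0},\qquad k=\frac{\min\kappa}{2\beta}.
\]
We label time by $s=T-t+\sigma\in[\sigma,T+\sigma]$ and write $u(x,s)$, $m(x,s)$ and $X_s$ accordingly. Thus $s$ \emph{decreases} as the game proceeds. Define
\[
\HH w=\p_sw-\beta\Delta w+\tfrac12\kappa|\nabla w|^2,\qquad
S=\frac{|x|^2}{2\kappa_0s}+\Lambda\log\frac s\sigma,\qquad
G(x,s)=\frac{e^{-|x|^2/(4\beta s)}}{(4\pi\beta s)^{n/2}}.
\]
Then $S(\cdot,\sigma)=\psi$ near the origin, and
\begin{equation}\label{HS}
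|\HH S|=\frac{|\kappa-\kappa_0|\,|x|^2}{2\kappa_0^2s^2}\le C\frac{|x|^3}{s^2}.
\end{equation}

Unless stated otherwise, $u$ is the solution of \eqref{HJ} for an arbitrary $f$ with $|f|\le M$, so that $\HH u=f$. All statements are for sufficiently small $\sigma$. Constants may depend on $M$ and on the other fixed data, but not on $\sigma$ or $f$. A quantity is \emph{negligible}, written $O(\sigma^\infty)$, if it is $O(\sigma^N)$ for every $N$.

For probability measures on $\R^n$ depending on $\sigma$, we write $\mu\simeq\mu'$ if
\[
|\mu(A)-\mu'(A)|\le o(1)\,\mu'(A)+O(\sigma^\infty)\quad\text{uniformly over Borel sets }A.
\]
This relation is transitive, and it is preserved by mixtures when it holds uniformly. By the layer-cake formula, it implies
\begin{equation}\label{cake}
\Big|\int g\,d\mu-\int g\,d\mu'\Big|\le o(1)\int|g|\,d\mu'+O(\sigma^\infty)\sup|g|.
\end{equation}

\subsection{The value function}

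\begin{lem}\label{bar}
The following hold for $x\in\Ob$.
\begin{enumerate}
\item[(a)] For all $s$, we have $c|x|^2/s+\Lambda\log(s/\sigma)-C\le u\le C(1/s+L)$.
\item[(b)] For $s\le1/L$, we have $|u-S|\le C(|x|^3/s+\sqrt s)$, and hence $u\le C(|x|^2/s+L)$.
\item[(c)] At each fixed time $t<T$, we have $u/L\to\Lambda$ as $\sigma\to0$.
\end{enumerate}
\end{lem}

\begin{proof}
We use Young's inequality in the form
\begin{equation}\label{young}
|x|/s\le\eta|x|^3/s^2+C_\eta s^{-1/2},\qquad\eta>0.
\end{equation}

\noindent{\bf Step I.} We begin with the lower bounds. For large $A_1$, let
\[
\Phi(x)=\frac1{2\kappa_0}\Big(\int_0^{|x|}(1-A_1r)_+^2\,dr\Big)^2 .
\]
This function is $C^2$, is constant near $\p\Omega$, and satisfies $\Phi\le q_y/\kappa_0$. On $\Ob$ we have
\[
\Phi\ge c|x|^2,\qquad \Big|\Phi-\frac{|x|^2}{2\kappa_0}\Big|\le C|x|^3,\qquad|\beta\Delta\Phi-\Lambda|\le C|x|.
\]
Since $\kappa$ is Lipschitz and $A_1$ is large,
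\[
\Phi-\tfrac12\kappa|\nabla\Phi|^2=\Phi\Big(1-\frac\kappa{\kappa_0}(1-A_1|x|)_+^4\Big)\ge c|x|^3 .
\]
Let $W_-=\Phi/s+\Lambda\log(s/\sigma)-A_2\sqrt s$. For large $A_2$, \eqref{young} gives
\[
\HH W_-\le-c\frac{|x|^3}{s^2}+C\frac{|x|}s-\frac{A_2}{2\sqrt s}\le-M .
\]
Also $\p_\nu W_-=0$ and $W_-(\cdot,\sigma)\le\psi$. Hence $u\ge W_-$, which gives the lower bounds in (a), (b) and (c).

\medskip\noindent{\bf Step II.} Since $\beta k\le\kappa/2$, the function $e^{-k(u-Ms)}$ is a supersolution of the Neumann heat equation in $s$. Therefore
\begin{equation}\label{hc}
e^{-ku(\cdot,s)}\ge c\,P_{s-s'}\,e^{-ku(\cdot,s')},\qquad\sigma\le s'<s.
\end{equation}
Take $s'=\sigma$ and note that $\psi\le C$ on $\{|x|\le\sqrt\sigma\}$. For $s\ge2\sigma$, (P1) gives $e^{-ku}\ge c\sigma^{n/2}e^{-C/s}$. For $s\le2\sigma$, we have $u\le\max\psi+M\sigma\le C/s$. This proves (a).

\medskip\noindent{\bf Step III.} Choose a ball $\{|x|\le r_1\}\subset\Omega$ on which $q_y=|x|^2/2$ and $\kappa\ge\frac23\kappa_0$. Let
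\[
W_+=S+A_4\big(|x|^3/s+A_3\sqrt s\big).
\]
On this ball, after dropping a non-negative square and using \eqref{HS}, we find
\[
\HH W_+\ge-C\frac{|x|^3}{s^2}+A_4\Big(\frac{|x|^3}{s^2}-3\beta(n+1)\frac{|x|}s+\frac{A_3}{2\sqrt s}\Big)\ge M,
\]
provided that first $A_3$ and then $A_4$ are large. We have $W_+\ge\psi$ at $s=\sigma$. For $|x|=r_1$ and $s\le1/L$, part (a) gives $u\le2C/s\le W_+$ if $A_4$ is large. Hence $u\le W_+$ in the ball for $s\le1/L$. Outside the ball, the upper bound in (b) follows from (a). This proves (b).

Finally, (b) gives $u(x,1/L)\le\Lambda L+C$ for $|x|\le L^{-1/2}$. By \eqref{hc} with $s'=1/L$, at a fixed time $t<T$ we have $u\le\Lambda L+O(\log L)$. This proves (c).
\end{proof}

The generator of \eqref{sde} in space and time is $\mathcal L=-\p_s+\beta\Delta-\kappa\nabla u\cdot\nabla$. For any $W$ with the regularity of $\mathcal W$, direct calculation gives
\begin{equation}\label{id}
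\mathcal L(u-W)=\HH W-f-\tfrac12\kappa|\nabla(u-W)|^2 .
\end{equation}

\begin{lem}\label{sup}
Suppose that $\HH W=0$ and $\p_\nu W=0$ for $s''\le s\le s'$. For the process \eqref{sde} with $X_{s'}=x$, and for $r>0$,
\[
\PP\Big(\sup_{s''\le s\le s'}(u-W)(X_s,s)\ge(u-W)(x,s')+r\Big)\le Ce^{-kr}.
\]
\end{lem}

\begin{proof}
By \eqref{id} and $\beta k\le\kappa/2$, we have $\mathcal Le^{k(u-W+Ms)}\le0$. The normal derivative of this function vanishes. Along $X$ it is therefore a positive supermartingale in forward time, and the maximal inequality applies.
\end{proof}

\subsection{The population}

\begin{lem}\label{bridge}
Let $\sigma\le\varsigma\le\sigma^{0.1}$, $s_*=\varsigma^{0.9}$, $|\xi|\le\varsigma^{0.395}$ and $v=\xi/s_*$. The process \eqref{sde} with $X_{s_*}=\xi$ satisfies
\[
\operatorname{Law}(X_s)\simeq G(x-sv,s)\,dx\qquad\text{for }\varsigma\le s\le\varsigma L^4,
\]
uniformly in $\varsigma$, $\xi$ and $s$.
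\end{lem}

\begin{proof}
Put $R=\varsigma^{0.39}$ and $\eta=\varsigma^{0.17}$. We run the process from $s=s_*$ to $s=\varsigma$.

\medskip\noindent{\bf Step I.} By Lemma~\ref{bar}, $u(\xi,s_*)\le C\varsigma^{-0.11}$, whereas $u\ge c\varsigma^{-0.12}$ when $|x|=R$ and $s\le s_*$. Lemma~\ref{sup} with $W=0$ shows that $X$ leaves the ball $\{|x|<R\}$ with negligible probability.

On $\{|x|\le R\}\times[\varsigma,s_*]$, Lemma~\ref{bar}(b) and \eqref{HS} give
\[
|u-S|\le C\eta,\qquad\int_\varsigma^{s_*}\sup_{|x|\le R}|\HH S-f|\,ds\le C\eta.
\]
Apply It\^o's formula and \eqref{id} with $W=S$, from any stopping time until the exit from the ball or the end of the run. It follows that the conditional expectation of the integral of $|\nabla(u-S)|^2$ along this part of the path is at most $C\eta$.

The same bound holds for the integral of $|\mathbf d|^2$, where
\[
\mathbf d=\kappa\nabla u-\frac xs=\kappa\nabla(u-S)+\Big(\frac\kappa{\kappa_0}-1\Big)\frac xs,
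\]
because the last term contributes at most $CR^4/\varsigma\le C\eta$. By (P4), the probability that $\int|\mathbf d|^2$ reaches $\sqrt\eta$ before the exit is at most $N!(C\sqrt\eta)^N$ for every $N$. It is therefore negligible.

\medskip\noindent{\bf Step II.} Let $\zeta$ be the first time at which $X$ leaves the ball, or $\int|\mathbf d|^2$ reaches $\sqrt\eta$, or the run ends. Put
\[
\mathsf N=(2\beta)^{-1/2}\int^\zeta\mathbf d\cdot d\mathsf B,\qquad
\mathsf D=e^{\mathsf N-\langle\mathsf N\rangle/2},\qquad d\widehat\PP=\mathsf D\,d\PP .
\]
Since $\langle\mathsf N\rangle\le C\sqrt\eta$, we have $\E\mathsf D^2\le C$ and $\PP(|\mathsf N|\ge\eta^{1/8})\le2\exp(-c\eta^{-1/4})$. Consider the event that $\zeta$ precedes the end of the run or that $|\mathsf N|\ge\eta^{1/8}$. It is negligible for $\PP$, and by the Cauchy--Schwarz inequality also for $\widehat\PP$. Off this event, $\mathsf D=1+o(1)$.

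By Girsanov's theorem, $X$ agrees up to time $\zeta$ with the solution of
\[
dY=-\frac Ys\,dt+\sqrt{2\beta}\,d\widehat{\mathsf B},\qquad Y_{s_*}=\xi,
\]
where $\widehat{\mathsf B}$ is a $\widehat\PP$-Brownian motion. Since $d(Y/s)=\sqrt{2\beta}\,s^{-1}d\widehat{\mathsf B}$, we obtain
\[
\operatorname{Law}_{\PP}(X_s)\simeq\operatorname{Law}_{\widehat\PP}(Y_s)=G\big(x-sv,\,s(1-s/s_*)\big)\,dx .
\]
Here $s/s_*\le\varsigma^{0.1}L^4$. Hence the ratio of the last density to $G(x-sv,s)$ is $1+o(1)$ on $\{|x-sv|\le L\sqrt s\}$. Both densities have negligible mass outside this set.
\end{proof}

\begin{lem}\label{crowd}
Let $m$ solve the second equation of \eqref{main} with mass $a$, and extend it by zero outside $\Omega$. Then
\[
a^{-1}m(x,s)\,dx\simeq G(x,s)\,dx\qquad\text{for }\sigma\le s\le\sigma^{0.1},
\]
uniformly in $s$ and in the initial density.
\end{lem}

\begin{proof}
At the initial time, $u\le CL$. Lemma~\ref{sup}, with $W=0$ and $r=L^2$, and Lemma~\ref{bar}(a) show that $|X_{s'}|\le CL\sqrt{s'}$ for all $s'$, off a negligible event. Condition on the position at $s_*=s^{0.9}$ and apply Lemma~\ref{bridge} with $\varsigma=s$. The resulting $v$ satisfies $|v|\le CLs^{-0.45}$. Hence
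\[
\frac{G(x-sv,s)}{G(x,s)}=\exp\Big(\frac{2x\cdot v-s|v|^2}{4\beta}\Big)=1+o(1)\qquad\text{for }|x|\le L\sqrt s.
\]
Both Gaussians have negligible mass elsewhere.
\end{proof}

\subsection{Existence of equilibria}

\begin{lem}\label{grad}
There is $\eta_0>0$ such that $\|u-U\|_\infty\le\eta_0$ implies $|\nabla u(x,s)|\le C\Gamma(s)$, where $\Gamma(s)=1/s+L$.
\end{lem}

\begin{proof}
\noindent{\bf Step I.} We first treat $U$ by Bernstein's method; Schauder theory supplies the derivatives used. Fix $s_2$, and put $s_1=\max(\sigma,s_2/2)$ and $\Gamma=\Gamma(s_2)$. On $[s_1,s_2]$ we have $0\le U\le C\Gamma$.

Let $g=|\nabla U|^2$. The Neumann condition gives $\p_\nu g\le C_0g$. Choose a smooth $\chi>0$ on $\Ob$ with $\p_\nu\chi\le-(C_0+1)\chi$. Put $\omega=\chi e^{-U/\Gamma}$ and $z=\omega g$. Then $c\le\omega\le C$ and $\p_\nu z\le-z$. For $\mathcal P=\p_s-\beta\Delta+\kappa\nabla U\cdot\nabla$, we have $\mathcal PU=\kappa g/2$ and
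\begin{gather*}
\mathcal Pg=-2\beta|D^2U|^2-g\,\nabla\kappa\cdot\nabla U,\\
\mathcal P\omega\le-cg/\Gamma+C(1+\sqrt g),\qquad|\nabla\omega|\le C(1+\sqrt g/\Gamma).
\end{gather*}
We absorb the cross term $-2\beta\nabla\omega\cdot\nabla g$ by means of the Hessian term. Since $\Gamma\ge L$ is large, this gives
\[
\mathcal Pz\le-\frac{cg^2}\Gamma+C\Big(\frac{g^2}{\Gamma^2}+g^{3/2}+g\Big)\le-\frac{c'z^2}\Gamma+C'\Gamma^3 .
\]
If $s_1=\sigma$, then $z\le C\Gamma^2$ initially, and we compare $z$ with the constant $C_1\Gamma^2$ for large $C_1$. Otherwise we compare it with $C_1\Gamma^2+C_1\Gamma/(s-s_1)$. In both cases $|\nabla U(\cdot,s_2)|\le C\Gamma(s_2)$.

\medskip\noindent{\bf Step II.} The function $w=u-U$ vanishes at $s=\sigma$ and solves
\[
\p_sw-\beta\Delta w=f-\kappa\nabla U\cdot\nabla w-\tfrac12\kappa|\nabla w|^2,\qquad\p_\nu w=0 .
\]
Suppose that there is a smallest $s$ with $\|\nabla w(\cdot,s)\|_\infty=\Gamma(s)$. Let $h=\min(s-\sigma,\theta\Gamma(s)^{-2})$ with $\theta\le\frac12$. Then $h\le s/2$, so the right-hand side is bounded by $C\Gamma(s)^2$ on $[s-h,s]$. Duhamel's formula and (P1) give
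\[
\Gamma(s)\le C\eta_0\theta^{-1/2}\Gamma(s)+C\theta^{1/2}\Gamma(s),
\]
where the first term is absent if $h=s-\sigma$. This is impossible if first $\theta$ and then $\eta_0$ are small. Hence $|\nabla w|\le\Gamma$.
\end{proof}

\begin{prop}\label{exist}
\begin{enumerate}
\item[(a)] If $F\in\mathcal A_b\cup\mathcal B$, then every input has an equilibrium.
\item[(b)] Let $F\in\mathcal A$, $Z<\infty$ and $0<b<Z(4\pi\beta)^{n/2}$. Let $\bar m$ be a bounded probability density. For small $\sigma$, the input $(b\sigma^{n/2}\bar m,\psi_{y,\eps})$ has an equilibrium with $m\le Z$.
\end{enumerate}
\end{prop}

\begin{proof}
Given $\tilde m$, solve \eqref{HJ} with $f=F(\cdot,\tilde m)$, and let $m=\mathcal T\tilde m$ be the corresponding density from (P3). Consider a set of functions $\tilde m$ on which $f$ is uniformly bounded. By (P2), $\nabla u$ then stays in a compact subset of $C(\overline Q)$. By uniqueness in (P2) and by (P3), $\mathcal T$ is continuous in $L^2(Q)$ on this set and has relatively compact image.

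For (a), apply Schauder's fixed point theorem on the set of non-negative $\tilde m\in L^2(Q)$ whose mass is at most one at almost every time.

For (b), put $a=b\sigma^{n/2}$ and $s_0=\frac12\sigma^{0.1}$. It suffices to show that $\mathcal T$ preserves the closed convex set
\[
\big\{\tilde m:\ 0\le\tilde m\le Z,\ \text{ and }\tilde m\le\sigma^{n/4}\text{ where }s\ge s_0\big\}.
\]
On this set, $|f|\le M:=\max_{\Ob\times[0,Z]}|F|$ and $\int\|f\|_\infty\,ds=o(1)$. By \eqref{uU}, Lemma~\ref{grad} applies. Duhamel's formula and (P1) then give
\begin{equation}\label{duh}
\|m(\cdot,s)\|_\infty\le\|P_hm(\cdot,s+h)\|_\infty+C\sqrt h\,\Gamma(s)\sup_{s\le s'\le s+h}\|m(\cdot,s')\|_\infty .
\end{equation}
For $s\ge s_0$, take $h=\theta\sigma^{0.2}$ with $\theta$ small, or $h=T+\sigma-s$ if that is smaller. The first term is at most $Ca\sigma^{-n/10}$, and the second can be absorbed after taking the supremum over $s\ge s_0$. Hence $m\le C\sigma^{0.4n}\le\sigma^{n/4}$ for $s\ge s_0$.

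For $s\le s_0$, take $h=\sigma^3$. By Lemma~\ref{crowd} and \eqref{cake}, the first term in \eqref{duh} is at most $b(4\pi\beta)^{-n/2}+o(1)$. The second is at most $C\sigma^{1/2}\|m\|_{L^\infty(Q)}$. Therefore $\|m\|_{L^\infty(Q)}\le b(4\pi\beta)^{-n/2}+o(1)\le Z$.
\end{proof}

\section{Analysis of a late agent in two different scenarios}\label{s4}

We now assume that $y\ne x_0$. Let $V=V(\sigma)$ be a prescribed speed with
\begin{equation}\label{V}
c\le\sigma V^2\le CL,
\end{equation}
and put $\mathcal V=\{v\in\R^n:\big||v|/V-1\big|\le\sigma^{0.04}\}$.

\subsection{The cost paid by a late agent}

\begin{lem}\label{late}
There is $\tau\in[\sigma^{0.6},2\sigma^{0.4}]$, independent of $f$, such that the process \eqref{sde} with $X_\tau=x_0$ has the following properties, uniformly in $s$.
\begin{enumerate}
\item[(a)] There is a probability measure $\Pi$ on $\mathcal V$ such that
\[
\operatorname{Law}(X_s)\simeq\Big(\int G(x-sv,s)\,\Pi(dv)\Big)dx\qquad\text{for }\sigma\le s\le\sigma L^4.
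\]
\item[(b)] For $\sigma L^4\le s\le\tau$, the probability that $|X_s|\le L^{3/2}\sqrt s$ is negligible.
\end{enumerate}
\end{lem}

\begin{proof}
Put $s_*=\sigma^{0.9}$ and $h=\sigma^{0.95}$, and define
\[
D(x,s)=U(x,s)-U(x,s+h),\qquad d=\frac{hV^2}{2\kappa_0}\ge c\sigma^{-0.05}.
\]

\noindent{\bf Step I.} We choose $\tau$. By Lemma~\ref{bar}(a), $c/s\le U(x_0,s)\le C/s$ for $s\le3\sigma^{0.4}$. Sums of $D(x_0,\cdot)$ over consecutive points of $h\mathbb N$ telescope. For large $C_1$, the average of $D(x_0,\cdot)/h$ over the grid points in $[\sigma^{0.6},C_1\sigma^{0.6}]$ is therefore at least $c\sigma^{-1.2}$. Its average over the grid points in $[\sigma^{0.4},2\sigma^{0.4}]$ is at most $C\sigma^{-0.8}$. By \eqref{V}, $d/h$ lies strictly between these two bounds. Hence some grid point $\tau\in[\sigma^{0.6},2\sigma^{0.4}]$ satisfies
\begin{equation}\label{tau}
D(x_0,\tau)\le d<D(x_0,\tau-h).
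\end{equation}

\noindent{\bf Step II.} Let $\xi=X_{s_*}$. Apply Lemma~\ref{sup} on $[s_*,\tau]$, with $r=L^2$, to each of the three solutions
\[
W=0,\qquad W=U(x,s+h),\qquad W=U(x,s-h).
\]
We use \eqref{tau} and the bound $|u-U|\le MT$. Off a negligible event, we obtain
\begin{equation}\label{three}
u(\xi,s_*)\le C\sigma^{-0.6},\qquad D(\xi,s_*)\le d+2L^2,\qquad D(\xi,s_*-h)\ge d-2L^2 .
\end{equation}
The first inequality and Lemma~\ref{bar}(a) give $|\xi|\le C\sigma^{0.15}$, so that $|\xi|s_*/h\le C\sigma^{0.1}$. Also $h/s_*=\sigma^{0.05}$. By Lemma~\ref{bar}(b), both values of $D$ in \eqref{three} are therefore of the form
\[
\frac{h|\xi|^2}{2\kappa_0s_*^2}\big(1+O(\sigma^{0.05})\big)+O(1).
\]
Since $L^2/d\le C\sigma^{0.05}L^2$, it follows that $\xi/s_*\in\mathcal V$. In particular $|\xi|\le\sigma^{0.395}$. Part (a) follows from the Markov property and Lemma~\ref{bridge} with $\varsigma=\sigma$. Here $\Pi$ is the law of $\xi/s_*$ conditioned to lie in $\mathcal V$.

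\medskip\noindent{\bf Step III.} Put $s_1=\sigma L^4$. For $v\in\mathcal V$ we have $s_1|v|\ge cL^2\sqrt{s_1}$. By (a) and Lemma~\ref{bar}(a), $u(X_{s_1},s_1)\ge cL^4$ off a negligible event.

Suppose that $|X_s|\le L^{3/2}\sqrt s$ for a given $s\in[s_1,\tau]$. Then $u(X_s,s)\le CL^3$ by Lemma~\ref{bar}(b). By the Markov property and Lemma~\ref{sup} with $W=0$, a subsequent rise of $u$ to $cL^4$ has negligible probability. This proves (b).
\end{proof}

Fix $0<\gamma_1<\gamma_2<\alpha$ and put $\Theta(z)=\min(z^{\gamma_1},z^{\gamma_2})$. For a continuous function $g$ with $|g|\le C\Theta$, define
\[
\mathcal J[g](a,v)=\int_\sigma^{\sigma L^4}\!\!\int_{\R^n}G(x-sv,s)\,g\big(aG(x,s)\big)\,dx\,ds .
\]
The next inequality takes the place of the usual integral identity.

\begin{prop}\label{key}
Consider two games with the same $\beta$ and $\kappa$, and with $F_1,F_2\in\mathcal A_b$. Put $\varphi=F_1(y,\cdot)-F_2(y,\cdot)$ and fix $\delta>0$. For $j=1,2$, let $(u_j,m_j)$ be any equilibrium of game $j$ with terminal cost $\psi_{y,\eps}$ and mass $a=a(\sigma)\in(0,1]$. Then, with $\tau$ from Lemma~\ref{late},
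\[
(u_1-u_2)(x_0,\tau)\ge\inf_{v\in\mathcal V}\mathcal J[\varphi-\delta\Theta](a,v)-O(\sigma^\infty).
\]
\end{prop}

\begin{proof}
Let $f_j=F_j(\cdot,m_j)$, and let $X$ be the process of Lemma~\ref{late} for $u=u_1$. It\^o's formula and \eqref{id}, with $W=u_2$ and then with $W=0$, give
\begin{equation}\label{rep}
(u_1-u_2)(x_0,\tau)\ge\E\int_\sigma^\tau(f_1-f_2)(X_s,s)\,ds,\qquad
\E\int_\sigma^\tau|\nabla u_1(X_s,s)|^2ds\le\frac C\sigma .
\end{equation}

\noindent{\bf Step I.} We replace $m_j$ by $aG$. By Lemma~\ref{crowd}, there are $\eta=o(1)$ and a negligible $\omega\ge e^{-L^2}$ such that
\[
\Big|\int_A(m_j-aG)\,dx\Big|\le\eta\int_AaG\,dx+\omega^3
\]
for all Borel sets $A$ and all $s\le\tau$. Apply this to the sets on which $\pm(m_j-aG)>\eta aG+\omega^2$. It follows that
\[
|m_j-aG|\le\eta aG+\omega^2,\qquad j=1,2,
\]
outside a set $\mathcal E\subset\Ob\times[\sigma,\tau]$ whose time slices have measure at most $4\omega$.

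Consider a point outside $\mathcal E$. If $aG\le\omega$, then $f_j$ and $F_j(y,aG)$ are both $O(\omega^\alpha)$. If $aG>\omega$, then $m_j/(aG)=1+o(1)$ and $|x|^2\le CsL^2=o(1)$. The function $F_j$ is uniformly continuous on compact sets, and $F_j(x,z)/\Theta(z)\to0$ uniformly in $x$ as $z\to0$ and as $z\to\infty$. In both cases we conclude that
\begin{equation}\label{repl}
|f_1-f_2-\varphi(aG)|\le o(1)\,\Theta(aG)+O(\sigma^\infty)\qquad\text{outside }\mathcal E .
\end{equation}

\noindent{\bf Step II.} We show that $X$ spends negligible time in $\mathcal E$. Let $h>0$ and $s\le\tau-h$. Compare $X$ with the reflected Brownian motion started from $X_{s+h}$. Girsanov's theorem, Pinsker's inequality and (P1) give
\[
\PP\big((X_s,s)\in\mathcal E\big)\le Ch^{-n/2}\omega+C\Big(\E\int_s^{s+h}|\nabla u_1(X_{s'},s')|^2ds'\Big)^{1/2}.
\]
By \eqref{rep} and the Cauchy--Schwarz inequality, the expected time spent in $\mathcal E$ is at most
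\[
h+Ch^{-n/2}\omega+C(h/\sigma)^{1/2}.
\]
Taking $h=\sigma^N$ with $N$ arbitrary shows that it is negligible.

\medskip\noindent{\bf Step III.} All the integrands involved are bounded by $C\sigma^{-n/2}$, so negligible events contribute negligibly. By \eqref{rep}, \eqref{repl} and Step II,
\[
(u_1-u_2)(x_0,\tau)\ge\E\int_\sigma^\tau\big(\varphi-\tfrac\delta2\Theta\big)\big(aG(X_s,s)\big)\,ds-O(\sigma^\infty).
\]
The range $s\ge\sigma L^4$ contributes negligibly by Lemma~\ref{late}(b), since $G$ is negligible where $|x|\ge L^{3/2}\sqrt s$. On the remaining range we use Lemma~\ref{late}(a) and \eqref{cake}. Since $|\varphi|\le C\Theta$, the relative error is absorbed by a further $\frac\delta2\Theta$.
\end{proof}

\subsection{Unit mass}

Let $\ell(s)=-\frac n2\log(4\pi\beta s)$, and define the Mellin transform
\[
\mathcal M[g](\lambda)=\int_0^\infty g(z)z^{-\lambda-1}\,dz .
\]
Completing the square gives, for $w,p\in\R^n$ and $\gamma>0$,
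\begin{equation}\label{tilt}
e^{-|w-p|^2}e^{\gamma(\ell-|w|^2)}=e^{\gamma\ell-\gamma|p|^2/(1+\gamma)}\,e^{-(1+\gamma)|w-p/(1+\gamma)|^2}.
\end{equation}
With $x=\sqrt{4\beta s}\,w$ and $p=v\sqrt{s/(4\beta)}$, this implies
\begin{equation}\label{mom}
\int_{\R^n} G(x-sv,s)\,G(x,s)^\gamma dx\le\exp\Big(\gamma\ell(s)-\frac{\gamma s|v|^2}{4\beta(1+\gamma)}\Big).
\end{equation}

\begin{lem}\label{mellin}
Let $g$ be continuous with $|g|\le C\Theta$. Suppose that $\mathcal M[g](\lambda)>0$ for some $\lambda\in(\gamma_1,\gamma_2)$, and take $V^2=4\beta(1+\lambda)^2\ell(\sigma)/\sigma$. Then
\[
\inf_{v\in\mathcal V}\mathcal J[g](1,v)\ge\sigma^{1+n\lambda^2/2+o(1)} .
\]
\end{lem}

\begin{proof}
The inner integral in $\mathcal J[g](1,v)$ is
\[
J(s)=\pi^{-n/2}\int e^{-|w-p|^2}g\big(e^{\ell-|w|^2}\big)\,dw,\qquad\ell=\ell(s).
\]
Uniformly for $\sigma\le s\le\sigma L^4$ and $v\in\mathcal V$, we have
\[
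\ell=(1+o(1))\,\ell(\sigma),\qquad|p|^2=(1+o(1))(1+\lambda)^2\ell(\sigma)\,s/\sigma .
\]
Choose $\eta>0$ such that $[\lambda-2\eta,\lambda+2\eta]\subset(\gamma_1,\gamma_2)$ and $\mathcal M[g]>0$ on this interval.

First let $s\le(1+\eta)\sigma$. Then $\gamma:=|p|/\sqrt\ell-1$ lies in that interval. Rotate $p$ onto the direction of the first coordinate vector $\mathbf e$, and put $g_\gamma(\zeta)=g(e^\zeta)e^{-\gamma\zeta}$. We have $|g_\gamma(\zeta)|\le Ce^{-c|\zeta|}$ and $\int g_\gamma=\mathcal M[g](\gamma)$. By \eqref{tilt},
\[
J(s)=e^{-\gamma^2\ell}\pi^{-n/2}\int g_\gamma(\ell-|w|^2)\,e^{-(1+\gamma)|w-\sqrt\ell\,\mathbf e|^2}dw .
\]
Write $w=(w_1,w')$. The region $w_1<\sqrt\ell/2$ contributes $O(e^{-\ell/4})$ to the last integral. On the rest, replace $w_1$ by $\zeta=\ell-|w|^2$, so that $|dw_1|=d\zeta/(2w_1)$. For fixed $(\zeta,w')$ we have $w_1-\sqrt\ell\to0$. Dominated convergence gives, uniformly in $\gamma$,
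\[
J(s)=\frac{e^{-\gamma^2\ell}}{2\sqrt{\pi\ell}}\Big((1+\gamma)^{-(n-1)/2}\mathcal M[g](\gamma)+o(1)\Big)>0 .
\]
On $[\sigma,\sigma+\sigma/L]$ we have $\gamma=\lambda+o(1)$. Hence
\[
\int_\sigma^{(1+\eta)\sigma}J(s)\,ds\ge\sigma e^{-(\lambda^2+o(1))\ell(\sigma)}=\sigma^{1+n\lambda^2/2+o(1)} .
\]

Now let $s\ge(1+\eta)\sigma$. We use $|g(z)|\le Cz^\lambda$ and \eqref{mom} to obtain
\[
|J(s)|\le C\exp\big(-(\lambda^2+\lambda\eta+o(1))\,\ell(\sigma)\big).
\]
This range has length at most $\sigma L^4$. Its contribution is therefore smaller than the preceding lower bound by a positive power of $\sigma$.
\end{proof}

\subsection{Small mass}

For $b,\varrho>0$ and a unit vector $\mathbf e$, put
\[
\mathcal I[g](b,\varrho)=\int_1^\infty\!\!\int_{\R^n}G(x-s\varrho\mathbf e,s)\,g\big(bG(x,s)\big)\,dx\,ds .
\]

\begin{lem}\label{small}
Let $g$ be continuous with $|g|\le C\Theta$.
\begin{enumerate}
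\item[(a)] If $V=\varrho/\sqrt\sigma$, then $\sigma^{-1}\mathcal J[g](b\sigma^{n/2},v)\to\mathcal I[g](b,\varrho)$ uniformly in $v\in\mathcal V$.
\item[(b)] If $\mathcal I[g](b,\varrho)=0$ for all $b\in(0,b_0)$ and $\varrho>0$, then $g=0$ on $[0,b_0(4\pi\beta)^{-n/2}]$.
\end{enumerate}
\end{lem}

\begin{proof}
Part (a) follows by substituting $(\sqrt\sigma x,\sigma s)$ for $(x,s)$ and using rotation invariance. Dominated convergence applies because, by \eqref{mom}, the rescaled inner integral is $O(e^{-cs})$.

For (b), let $\Psi(b,\varrho)=\int G(x-\varrho\mathbf e,1)\,g(bG(x,1))\,dx$. By scaling, for $r\ge1$,
\[
0=r\,\mathcal I[g]\big(br^{-n/2},\varrho\sqrt r\big)=\int_r^\infty\Psi\big(bs^{-n/2},\varrho\sqrt s\big)\,ds .
\]
Differentiating at $r=1$ gives $\Psi(b,\varrho)=0$. Thus the convolution of $G(\cdot,1)$ with the radial integrable function $g(bG(\cdot,1))$ vanishes identically. Taking Fourier transforms, we find $g(bG(\cdot,1))=0$ for every $b<b_0$.
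\end{proof}

\section{Proofs of Theorems \ref{T1}, \ref{T2} and \ref{T3}}\label{s5}

\subsection{The main proofs}

We return to the time variable $t$. The first lemma applies to bounded running costs of any form.

\begin{lem}\label{ham}
Suppose that, for every $y\in\Omega$ and all small $\eps$, there are solutions $u_1,u_2$ of \eqref{HJ} that agree on $\{x_0\}\times I$. Here $u_j$ has coefficients $(\beta_j,\kappa_j)$, terminal cost $\psi_{y,\eps}$, and a source bounded by a constant $M$ independent of $\eps$. Then $\beta_1=\beta_2$ and $\kappa_1=\kappa_2$.
\end{lem}

\begin{proof}
By Lemma~\ref{bar}(c), for $t\in I$,
\begin{equation}\label{formula}
\frac{n\beta_j}{\kappa_j(y)}=\lim_{\eps\to0}\frac{u_j(x_0,t)}{\log(1/\eps)} .
\end{equation}
Hence $(\beta_2,\kappa_2)=\theta(\beta_1,\kappa_1)$ with $\theta=\beta_2/\beta_1$. Suppose that $\theta\ne1$; by symmetry we may take $\theta<1$. The solutions with zero source satisfy $U_2(x,T-r)=U_1(x,T-\theta r)$. By \eqref{uU},
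\[
|U_1(x_0,T-r)-U_1(x_0,T-\theta r)|\le2Mr,\qquad0<r<T-T_0 .
\]
Summing over $r,\theta r,\theta^2r,\dots$ gives
\[
|U_1(x_0,T-r)-q_y(x_0)/\eps|\le2Mr/(1-\theta).
\]
For $y\ne x_0$ this is impossible as $\eps\to0$, because $U_1(x_0,T-r)=O(\log(1/\eps))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
\noindent{\bf Step I.} For each $(y,\eps)$, choose equilibria of the two games with the same observation. Since the $F_j$ are bounded, Lemma~\ref{ham} gives $\beta_1=\beta_2$ and $\kappa_1=\kappa_2$.

\medskip\noindent{\bf Step II.} Fix $y\in\Omega\setminus\{x_0\}$, and suppose that $\varphi=F_1(y,\cdot)-F_2(y,\cdot)$ is not identically zero. The function $\mathcal M[\varphi]$ is holomorphic in the strip $0<\operatorname{Re}\lambda<\alpha$. By uniqueness for the Fourier transform, it does not vanish identically. Hence $\mathcal M[\varphi](\lambda)\ne0$ for some real $\lambda\in(0,\alpha)$. After exchanging the games if necessary, this value is positive.

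Choose $0<\gamma_1<\lambda<\gamma_2<\alpha$, and then $\delta>0$ with $\mathcal M[\varphi-\delta\Theta](\lambda)>0$. The speed in Lemma~\ref{mellin} satisfies \eqref{V}. By Proposition~\ref{key} and Lemma~\ref{mellin}, at the time $t=T+\sigma-\tau$,
\[
(u_1-u_2)(x_0,t)\ge\sigma^{1+n\lambda^2/2+o(1)}-O(\sigma^\infty)>0
\]
for small $\sigma$. Since $t\in I$ for small $\sigma$, this is a contradiction. Thus $F_1(y,\cdot)=F_2(y,\cdot)$, and continuity extends the equality to all $y\in\Ob$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Replacing $F_j(x,z)$ by $F_j(x,\min(z,Z))$ does not change $\NN_j^Z$. We may therefore assume that $F_j\in\mathcal A_b$.

\medskip\noindent{\bf Step I.} Fix $y$, and take $a=b'\eps^{n/2}$ with $0<b'<Z\min_j(4\pi\beta_j/\kappa_j(y))^{n/2}$. By Proposition~\ref{exist}(b), both data sets are non-empty for small $\eps$, so they intersect. Lemma~\ref{ham} gives $\beta_1=\beta_2$ and $\kappa_1=\kappa_2$.

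\medskip\noindent{\bf Step II.} Fix $y\ne x_0$, $0<b<Z(4\pi\beta)^{n/2}$ and $\varrho>0$. Take $a=b\sigma^{n/2}$ and $V=\varrho/\sqrt\sigma$. Again, for small $\sigma$ there are equilibria with the same observation. Divide the inequality of Proposition~\ref{key} by $\sigma$ and use Lemma~\ref{small}(a). This gives
\[
0\ge\mathcal I[\varphi](b,\varrho)-\delta\,\mathcal I[\Theta](b,\varrho)\qquad\text{for every }\delta>0.
\]
Hence $\mathcal I[\varphi]\le0$, and exchanging the games gives $\mathcal I[\varphi]=0$. By Lemma~\ref{small}(b), $\varphi=0$ on $[0,Z]$. Continuity in $y$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Since $|F_j|\le\|K_j\|_\infty$, Lemma~\ref{ham} gives $\beta_1=\beta_2$ and $\kappa_1=\kappa_2$. Let $\mathsf K:L^2(\Omega)\to C(\Ob)$ be the operator with kernel $K_1-K_2$. Let $(e_i)$ be a real orthonormal basis of Neumann eigenfunctions, with $-\beta\Delta e_i=\lambda_ie_i$. We use the time variable $r=T-t$ and put $r_0=T-T_0$.

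\medskip\noindent{\bf Step I.} Fix $\psi$ and a smooth probability density $\rho_0$ with $\p_\nu\rho_0=0$. For the input $(a\rho_0,\psi)$, choose equilibria with the same observation, and let $a\to0$. The sources are $O(a)$. By (P2) and (P3), $\nabla u_j\to\nabla U$ uniformly and $m_j/a\to\rho$ in $C([0,T];L^2)$. Here $\rho$ solves the second equation of \eqref{main} with $u=U$ and initial value $\rho_0$.

The quotient $(u_1-u_2)/a$ solves a linear equation with first-order coefficient $\frac12\kappa\nabla(u_1+u_2)$. It therefore converges uniformly to the solution of
\begin{equation}\label{w}
\p_rw-\beta\Delta w+\kappa\nabla U\cdot\nabla w=\mathsf K\rho,\qquad\p_\nu w=0,\qquad w|_{r=0}=0 .
\end{equation}
Thus $w(x_0,r)=0$ for $r<r_0$. By linearity in $\rho_0$, this remains true for $\rho_0=e^{\lambda_lT}e_l$, which we use from now on. Put $g=\mathsf Ke_l$.

\medskip\noindent{\bf Step II.} For $\psi=0$ we have $\rho=e^{\lambda_lr}e_l$, and the solution of \eqref{w} is
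\[
w^0(r)=\int_0^re^{\lambda_l(r-\theta)}P_\theta g\,d\theta .
\]
Hence $(P_\theta g)(x_0)=0$ for $\theta<r_0$. Since $l$ is arbitrary,
\begin{equation}\label{zero}
(P_\theta\mathsf K\phi)(x_0)=0\qquad\text{for all }\phi\in L^2(\Omega),\ \theta<r_0 .
\end{equation}

\noindent{\bf Step III.} Take $\psi=\eta e_i$. By the implicit function theorem, $\nabla U=\eta e^{-\lambda_ir}\nabla e_i+O(\eta^2)$ uniformly. The solutions of the linear equations for $\rho$ and $w$ depend differentiably on this coefficient. Their derivatives $\rho^1,w^1$ at $\eta=0$ satisfy
\[
\p_rw^1-\beta\Delta w^1=\mathsf K\rho^1-\kappa e^{-\lambda_ir}\nabla e_i\cdot\nabla w^0 .
\]
Evaluate Duhamel's formula at $x_0$, for $r<r_0$. The term containing $\rho^1$ vanishes by \eqref{zero}. After multiplication by $e^{(\lambda_i-\lambda_l)r}$, the identity $w^1(x_0,r)=0$ reads
\[
\iint_{\theta,\theta'>0,\ \theta+\theta'<r}e^{\lambda_i\theta'-\lambda_l(\theta+\theta')}
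P_{\theta'}\big[\kappa\nabla e_i\cdot\nabla P_\theta g\big](x_0)\,d\theta\,d\theta'=0 .
\]
Differentiating in $r$ gives $\mathcal Q(e_i,g)=0$, where
\[
\mathcal Q(\phi,g)=\int_0^rP_{r-\theta}\big[\kappa\nabla P_\theta\phi\cdot\nabla P_\theta g\big](x_0)\,d\theta .
\]
For fixed $r$, this form is bounded on $L^2\times L^2$. Indeed, for $\theta\le r/2$ the kernel of $P_{r-\theta}$ is bounded, and $\int_0^r\|\nabla P_\theta\phi\|_2^2\,d\theta\le C\|\phi\|_2^2$. For $\theta\ge r/2$ we have $\|\nabla P_\theta\phi\|_\infty\le C\|\phi\|_2$.

Since $i$ is arbitrary, $\mathcal Q(g,g)=0$. Both $\kappa$ and the heat kernel are positive, so $g$ is constant. By \eqref{zero}, $g=0$. Thus $\mathsf Ke_l=0$ for all $l$, and $K_1=K_2$.
\end{proof}

\begin{rmk}
Theorem~\ref{T1} needs only countably many experiments: a dense sequence of centres $y$ and, for each of them, one sequence $\eps\to0$. Since Lemma~\ref{crowd} is uniform in the initial density, the unknown population may even change from one experiment to the next.
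\end{rmk}

\subsection{Comparison with the linearisation method}

The running costs admitted in \cite{LZ} belong to $\mathcal A$ or to $\mathcal B$, and that paper assumes unique solvability when it defines its measurement map. Under that assumption, equality of the two maps implies the hypothesis of Theorem~\ref{T2} for every $Z$, with $\bar m_j=1/|\Omega|$, or the hypothesis of Theorem~\ref{T3}, at any $x_0\in\p\Omega$. For smooth $\Omega$ and coefficients satisfying \eqref{stand}, both theorems of \cite{LZ} therefore follow, with the values of $F$ at negative arguments obtained by analytic continuation.

In two respects our results do not contain theirs. The argument of \cite{LZ} needs only small inputs, whereas $\psi_{y,\eps}$ is large. It also allows $\kappa$ to vanish or to change sign.

Some of our hypotheses cannot simply be dropped. If $\kappa\equiv0$ and the initial density is uniform, then $m\equiv1/|\Omega|$ for every terminal cost, and Theorem~\ref{T1} fails. The mass must be known, because replacing $m$ by $cm$ and $F(x,z)$ by $F(x,z/c)$ leaves $u$ unchanged. The range $[0,Z]$ in Theorem~\ref{T2} is optimal, because $\NN^Z$ does not depend on the other values of $F$.

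We do not know whether Theorem~\ref{T1} extends to unbounded local costs, which can alter the Gaussian profile, or to non-local costs. We prove no stability estimate.

\end{document}
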